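# Telling Scale Heterogeneity from Coefficient Heterogeneity: A Sharp Threshold for Logit Models with a Common Random Design

Claude

*Autonomous unpublished manuscript*

**Summary**

A varying-scale model asserts that units differ only through multipliers applied to common linear predictors. We determine how many observations per unit are needed to test this against general coefficient heterogeneity, when the coefficients are bounded but obey no smoothness or distributional assumption. The setting is a logit model with $k$ response categories and $r$ scale factors, each attached to a continuously distributed covariate. There are $n$ units, all observed at the same $m$ randomly drawn design points. For almost every design, as $m$ and $n$ grow, there is an abrupt transition at $m\sim r\log_k\log n$. Below it, the smallest departure that can be detected uniformly is $\exp\{-k^{(1+o(1))m/r}\}$, however many units are sampled. Above it, the minimax separation is $m^{-1/2}n^{-1/4}$ up to logarithmic factors.

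**Some Key Words:** Goodness of scale; Incidental parameters; Latent dimension; Minimax testing; Mixed logit; Varying-coefficient model.

**Running Title:** Testing for Scale Heterogeneity

## 1 INTRODUCTION

The varying coefficient model of Hastie and Tibshirani (1993),

$$E(y\mid \mathbf x,z)=\mu\{\mathbf x^{T}b(z)\},\tag{1}$$

lets every regression coefficient change with an auxiliary variable $z$. Xie, Simpson and Carroll (2008) proposed the more economical varying-scale model

$$E(y\mid \mathbf x,\mathbf v,z)=\mu\{w(z)\mathbf x^{T}\beta+\mathbf v^{T}\delta\},\tag{2}$$

and derived efficient estimates of $\beta$ and $\delta$. These estimates are meaningful only if the heterogeneity really is one of scale. To check this, the authors compared the fit with a varying coefficient fit by a bootstrap likelihood ratio test, in the spirit of Cai, Fan and Li (2000) and Fan, Zhang and Zhang (2001). The evidence for the test came from simulation. It also relies on smoothing over $z$, which is unavailable when $z$ has many components or merely labels a subject or laboratory.

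The same question is debated in sociology (Allison, 1999) and in choice modelling (Fiebig, Keane, Louviere and Wasi, 2010; Hess and Rose, 2012). It is related to testing the dimension of a latent trait (Holland and Rosenbaum, 1986; Stout, 1987).

Without smoothness, each of $n$ units has its own scale, informed by only $m$ observations. This is an incidental parameter problem (Neyman and Scott, 1948). Exact elimination (Bonhomme, 2012) works in logit models when the covariates satisfy special integer relations (Dano, Honoré and Weidner, 2025), and continuous covariates almost never do. Bias corrections of a fixed order require $m$ to grow like a power of $n$ (Hahn and Newey, 2004; Bonhomme, Jochmans and Weidner, 2024). Dhaene and Weidner (2023) and Beyhum, Dhaene, Pakel and Weidner (2026) develop approximate moment conditions for common parameters and average effects, and Botosaru, Loh and Muris (2026) compute identified sets for a given $m$. To our knowledge, none of this work determines which departures from (2) can be detected.

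Here we answer that question for logit models with $k$ response categories, bounded coefficients and a design shared by all units. We allow $r$ scale factors, an extension suggested by Xie et al. (2008), and require one continuous covariate for each. For almost every design, every $\epsilon>0$ and all large $m$ and $n$, the minimax separation $\rho^*_{n,m}$ satisfies

$$\frac{c}{m^{1/2}n^{1/4}}+\exp\{-k^{(1+\epsilon)m/r}\}\ \le\ \rho^*_{n,m}\ \le\ \frac{\{\log (nm)\}^{C}}{m^{1/2}n^{1/4}}+\exp\{-k^{(1-\epsilon)m/r}\}.\tag{3}$$

The first term is the familiar rate for detecting a signal in $n$ normal means with variance $1/m$ (Baraud, 2002). The second is a failure of identification that no number of units can repair. It is doubly exponentially small in $m$, so the outcome depends on whether the number $k^m$ of response patterns exceeds $(\log n)^r$. For binary responses and one scale, $0.99\log_2\log n$ observations per unit give no polynomial rate at all, while $1.01\log_2\log n$ give $n^{-1/4}$ up to logarithms.

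A nearly unbiased estimating function is not enough for the upper bound, because departures in different units can cancel. We need a statistic whose mean nearly vanishes at every scale and grows quadratically with a departure in any direction. Its construction is the main step.

Several ingredients have precedents. Waterman and Lindsay (1996) approximate conditioning by higher order projection, and Shaked (1980) uses convexity to study mixing in exponential families. Wu and Yang (2020) survey lower bounds based on polynomials and moment matching. The fine spacing of random subset sums was studied by Lueker (1998). Our Lemma 2 adapts the repeated intersections in the cube lemma of Szemerédi (1969), and Lemma 3 is a multivariate relative of an inequality of Macintyre and Fuchs (1940).

Section 2 describes the hypotheses and the test. Section 3 states the main theorems, Section 4 gives applications, and Section 5 discusses limitations. All proofs are in the Appendix.

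## 2 TESTING METHOD

For $i=1,\ldots,n$ and $j=1,\ldots,m$, let the responses $y_{ij}\in\{0,\ldots,k-1\}$ be independent, with

$$\operatorname{pr}(y_{ij}=a)=\frac{h(a)\exp\{b_i^{T}X_j(a)\}}{\sum_{a'}h(a')\exp\{b_i^{T}X_j(a')\}}.\tag{4}$$

Here $k\ge2$, the weights $h(a)>0$ and design vectors $X_j(a)\in\mathbb R^p$ are known, and $b_i=b(z_i)$ is unknown. Binary and binomial logistic regression have $X_j(a)=a(\mathbf x_j^T,\mathbf v_j^T)^T$. In the multinomial logit model, $X_j(a)$ holds the attributes of alternative $a$. Put $N=nm$.

Fix $1\le r<p$ and let $d=p-r$. Split $X_j(a)$ into its first $r$ coordinates $u_j(a)$ and its last $d$ coordinates $t_j(a)$. For $\theta=(A,\gamma)$ in a given set $\Theta\subset\mathbb R^{d\times r}\times\mathbb R^d$, define

$$L_\theta=\{(w,Aw+\gamma):w\in\mathbb R^r\}.$$

The null hypothesis is that $b_1,\ldots,b_n$ all lie in $L_\theta$ for one unknown $\theta\in\Theta$. Model (2), with the first component of $\beta$ set to 1, is the case $r=1$, $A=(\beta_{-1}^T,0)^T$ and $\gamma=(0,\delta^T)^T$, where $\beta_{-1}$ holds the other components.

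Every $b\in\mathbb R^p$ has a unique representation $b=(w,Aw+\gamma+g)$. We call $g=g_\theta(b)$ its *departure* from $L_\theta$, and measure lack of fit by

$$\rho(b_1,\ldots,b_n)=\inf_{\theta\in\Theta}\Big\{\frac1n\sum_{i=1}^n|g_\theta(b_i)|^2\Big\}^{1/2}.$$

For a response pattern $y=(y_1,\ldots,y_m)$, let

$$V(y)=\sum_j t_j(y_j),\qquad S(y)=\sum_j u_j(y_j)+A^{T}V(y),\qquad h(y)=\prod_jh(y_j).$$

With $Z(b)$ the normalizing constant, the probability of the pattern is

$$P_b(y)=h(y)\,e^{\gamma^TV(y)}\,e^{w^TS(y)+g^TV(y)}/Z(b).\tag{5}$$

Thus $S$ is sufficient for the scale when $g=0$. Conditioning on it is useless, since with continuous covariates $S$ typically determines $y$.

Instead we take a few patterns with nearly equal values of $S$, one of which has its value of $V$ inside the convex hull of the others. By Jensen's inequality, a contrast of the outer patterns with the inner one responds positively to any departure. The contrast is biased because the values of $S$ differ slightly. A suitable average of many contrasts, slightly perturbed, is orthogonal to all polynomials in $S$ of very high degree and to their products with $V$. This removes almost all the bias and preserves the positivity. Theorem 2 supplies the resulting statistic $U_\theta(y)\in[-1,1]$, with null bias at most $\tau_m$.

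Let $m_*=\lceil4r\log_k\log N\rceil$, and let $\Theta_N\subset\Theta$ be a minimal $N^{-10}$-net. The level $\alpha$ test has two steps.

- **Screening each parameter value.** For $\theta\in\Theta_N$, compute $U_\theta$ from the first $m'=\min(m,m_*)$ responses of each unit. Discard $\theta$ if
$$\sum_{i=1}^nU_\theta(y_i)>n(\tau_{m'}+N^{-10})+\{2n\log(1/\alpha)\}^{1/2}.\tag{6}$$
- **Testing goodness of scale.** Reject the null hypothesis if every $\theta\in\Theta_N$ is discarded.

When $m$ exceeds a large power of $\log N$, rule (6) is replaced by a rule, given in the Appendix, that pools blocks of $m_*$ responses.

## 3 MINIMAX SEPARATION

The quantities $k,p,r,h$ and $\Theta$ are fixed. We use three conditions.

(1) The arrays $X_j=\{X_j(a)\}_a$, $j=1,2,\ldots$, are independent, identically distributed and bounded. For $a\ne a'$, the conditional density of $u_j(a)-u_j(a')$ given $t_j(0),\ldots,t_j(k-1)$ exists and is uniformly bounded.

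(2) The support of $t_j(1)-t_j(0)$ spans $\mathbb R^d$.

(3) Under both hypotheses the $b_i$ lie in a given closed ball $\mathcal B$. The set $\Theta$ is bounded, and $L_{\theta_0}$ meets the interior of $\mathcal B$ for some $\theta_0\in\Theta$.

The covariates $t_j$ may include an intercept and discrete factors. Error probabilities of tests are conditional on the design, whose randomness serves only to exclude exceptional configurations. Positive constants $c$ and $C$ may change from line to line. They may depend on the fixed quantities, $\mathcal B$, $\theta_0$, the design law, $\alpha$ and $\epsilon$, but not on $m$, $n$, $\theta$ or $b$.

For a distribution $G$ on $\mathcal B$, write $P_G=\int P_b\,dG(b)$. The first theorem shows that mixing over the scale alone fills a neighborhood in the simplex of all pattern distributions.

**Theorem 1.** *Assume Conditions (1) and (3), and let $\epsilon>0$. For almost every design and all large $m$, there is a distribution $G_0$ on $L_{\theta_0}\cap\mathcal B$, supported at distance at least $c$ from the boundary of $\mathcal B$, with the following property. Every probability distribution $P$ on the $k^m$ patterns with*

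$$\|P-P_{G_0}\|_1\le\exp\{-k^{(1+\epsilon)m/r}\}$$

*equals $P_G$ for some distribution $G$ on $L_{\theta_0}\cap\mathcal B$.*

In particular, no nonzero statistic has mean exactly zero at every scale. The next theorem shows how close one can come while keeping sensitivity to every departure.

**Theorem 2.** *Assume Conditions (1)–(3). Let $0<\epsilon\le1/2$ and $\tau_m=\exp\{-k^{(1-\epsilon)m/r}\}$. For large $m$, with probability at least $1-e^{-cm}$ over the design, the following hold for all $\theta\in\Theta$ simultaneously, with $g=g_\theta(b)$.*

*(a) There is a statistic $U_\theta(y)\in[-1,1]$ such that, for all $b\in\mathcal B$,*

$$e^{-Cm}|g|^2-\tau_m\le E_bU_\theta\le|g|^2+\tau_m.$$

*(b) There is a statistic $W_\theta(y)\in[-1,1]^d$ such that, for a constant $c_0>0$ and all $b\in\mathcal B$ with $|g|\le c_0$,*

$$|E_bW_\theta|\le|g|+\tau_m,\qquad g^TE_bW_\theta\ge e^{-Cm}|g|^2-\tau_m|g|.$$

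Part (b) is needed only for large $m$. When $m$ is of order $\log\log n$, the factor $e^{-Cm}$ costs just a power of $\log n$.

Fix $0<\alpha<1/2$. Let $\rho^*_{n,m}$ be the infimum of those $\rho$ for which some test has level $\alpha$ and has power at least $1-\alpha$ whenever $\rho(b_1,\ldots,b_n)\ge\rho$.

**Theorem 3.** *Assume Conditions (1)–(3). For almost every design and every $\epsilon>0$, there are $m_0$ and $n_0$ such that (3) holds for all $m\ge m_0$ and $n\ge n_0$. Consequently, for fixed $\eta>0$ and $m,n\to\infty$:*

*(a) if $m\le(1-\eta)r\log_k\log n$, then $\log_k\log(1/\rho^*_{n,m})\sim m/r$, and so $\rho^*_{n,m}=n^{-o(1)}$;*

*(b) if $m\ge(1+\eta)r\log_k\log n$, then $c\le m^{1/2}n^{1/4}\rho^*_{n,m}\le(\log N)^C$, with $C$ depending on $\eta$.*

Since $\rho^*_{n,m}$ is nonincreasing in $m$, it stays bounded away from zero as $n\to\infty$ for every fixed $m$. The upper bound does not require the scales to be positive or bounded away from zero. It therefore covers the case $w\equiv0$, where $\beta$ is not identified.

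## 4 APPLICATIONS

### 4.1 Random Coefficient Models

Suppose that the $b_i$ are drawn from an unknown distribution $G$ on $\mathcal B$, so that unlimited data reveal $P_G$. Define $\rho_m$ as the supremum of $\inf_\theta(\int|g_\theta|^2dG)^{1/2}$ over all $G$ for which $P_G=P_{G'}$ with $G'$ supported on some $L_\theta\cap\mathcal B$. This is the largest amount of coefficient heterogeneity that scale heterogeneity can imitate exactly.

**Corollary.** *Under Conditions (1)–(3), for almost every design, $\rho_m>0$ for all $m$, and $\log_k\log(1/\rho_m)\sim m/r$ as $m\to\infty$.*

Consider a choice experiment in which all respondents face the same $m$ tasks, with $k$ alternatives and a continuously distributed price. The corollary gives a nonparametric answer to a version of the question of Hess and Rose (2012). Pure scale heterogeneity can never be separated completely from coefficient heterogeneity, and the ambiguity has size $\exp\{-k^{(1+o(1))m}\}$. For comparison, the bounds of Chernozhukov, Fernández-Val, Hahn and Newey (2013) on identified sets for average effects are singly exponential in $m$.

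### 4.2 Dose-Response Curves

Let $n$ groups be tested at the same doses $u_1,\ldots,u_m$, drawn from a bounded density on a bounded interval. The hypothesis

$$\operatorname{logit}\{\operatorname{pr}(y_{ij}=1)\}=\delta+w_i(u_j+\beta)$$

says that all the dose-response curves pass through one point. Apart from normalization and a linear age term, it has the form of the ultrasound model of Xie et al. (2008). Here $k=2$, $r=d=1$ and $t_j(a)=a$. For bounded parameters, Theorem 3 puts the threshold for testing it against separate intercepts and slopes at $\log_2\log n$ doses.

## 5 DISCUSSION

The constant in the threshold is exact, but (3) leaves two gaps. We have not determined the behavior inside the window $m=\{1+o(1)\}r\log_k\log n$, nor whether the logarithmic factor can be removed. The results are asymptotic, and we make no claim about the power of (6) at practical sample sizes. They also do not settle the validity of the bootstrap test for smooth scales.

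The proofs use the canonical link through (5), so probit models are not covered. The lower bound concerns a typical design shared by all units. Designs tailored to $n$, or randomized afresh for each unit, may behave differently.

## APPENDIX

Throughout, $m$ is large and $|E|$ denotes the Lebesgue measure of a set $E$. For signed weights $\psi$ on patterns, write $\psi(f)=\sum_y\psi(y)f(y)$. For a pattern defined on a subset of the indices $j$, the sums $S$ and $V$ run over that subset.

**Lemma 1.** *With probability at least $1-e^{-m}$, for every $\theta\in\Theta$, no cube of side $k^{-m/r}$ contains $S(y)$ for more than $e^{C\sqrt m}$ patterns $y$.*

*Proof.* Changing $A$ by $k^{-m}/m$ changes $S$ by $O(k^{-m})$. It therefore suffices to treat $e^{Cm}$ fixed values of $A$ and, after subdividing, cubes of side $\ell=k^{-m/r}e^{-\sqrt m}$.

Suppose that such a cube contains a set $\mathcal Y_0$ of at least $k^q$ patterns. For $l=1,\ldots,q$, choose an index $j_l$ at which the members of $\mathcal Y_{l-1}$ are not all equal. Let $\mathcal Y_l$ consist of those with the most frequent value at $j_l$, and pick $y^l\in\mathcal Y_{l-1}\setminus\mathcal Y_l$. The process can be continued because $\mathcal Y_l$ has at least $k^{q-l}$ members. Finally pick $y^0\in\mathcal Y_q$. Then $y^l$ agrees with $y^0$ at $j_1,\ldots,j_{l-1}$ and differs from it at $j_l$.

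Fix a tuple with this structure and condition on all the $t_j$. Of the $q$ events $|S(y^l)-S(y^0)|_\infty\le\ell$, only the first involves $u_{j_1}$. Integrating over $u_{j_1}$, then $u_{j_2}$, and so on, bounds their joint probability by $(C\ell^r)^q$. The union bound is

$$e^{Cm}k^{m(q+1)}(C\ell^r)^q=e^{Cm}k^m(Ce^{-r\sqrt m})^q.$$

This is at most $e^{-m}$ when $q$ is a large multiple of $\sqrt m$. ∎

**Proof of Theorem 1.** Take $\theta=\theta_0$ and write $b(w)=(w,Aw+\gamma)$. Choose $w^0$ and $\sigma>0$ so that $b(w)$ is interior to $\mathcal B$ for all $w\in w^0+[0,\sigma]^r$. By a union bound over pairs of patterns, the points $S(y)$ are $e^{-Cm}$-separated with probability at least $1-e^{-m}$. By the Borel–Cantelli lemma, this and the conclusion of Lemma 1 hold almost surely for all large $m$.

Put $\ell=k^{-m/r}$, $\lambda=e^{C\sqrt m}$ with $C$ large, $J=\lceil\lambda^2/\ell\rceil$ and $K=4J$. Define, coordinatewise,

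$$\zeta=e^{\sigma S/K},\qquad \tilde S=K(\zeta-1)/\sigma.$$

Since $|S|\le Cm=o(K)$, passing from $S$ to $\tilde S$ changes distances by a factor of at most 2. The points $\tilde S(y)$ thus have diameter at most $D=Cm$ and are $e^{-Cm}$-separated. Each has at most $\lambda$ *neighbors*, meaning other points within distance $\ell$.

With $T_J$ the Chebyshev polynomial of degree $J$, set

$$f_y(s)=\frac{T_J\big[1+\{\ell^2-|s-\tilde S(y)|^2\}/D^2\big]}{T_J(1+\ell^2/D^2)}\prod_{y'\text{ neighbor of }y}\frac{|s-\tilde S(y')|^2}{|\tilde S(y)-\tilde S(y')|^2}.$$

This polynomial has degree at most $K$, equals 1 at $\tilde S(y)$, and vanishes at the neighbors. At any other point $\tilde S(y')$, the argument of $T_J$ in the numerator lies in $[0,1]$. Since $T_J(1+x^2)\ge(1+x)^J/2$ for $x\ge0$, at those points

$$|f_y|\le2\exp\{-\lambda^2/(2D)+Cm\lambda\}\le k^{-m}/2.$$

Hence the matrix $[f_y\{\tilde S(y')\}]$ is within $1/2$ of the identity in both the row-sum and column-sum norms, and its inverse has norm at most 2.

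Now regard $f_y$ as a polynomial in $\zeta$. The sum of the absolute coefficients of a polynomial is submultiplicative. It is at most $3^J$ for $T_J$ and at most $e^{Cm}$ for each quadratic above, so it is at most $e^{CmK}$ for $f_y$. Every function $f$ of the pattern can therefore be written as

$$f(y)=\sum_{l\in\{0,\ldots,K\}^r}c_l\,e^{\sigma l^TS(y)/K},\qquad\sum_l|c_l|\le e^{CmK}\|f\|_1.$$

Let $w_l=w^0+\sigma l/K$, and let $G_0$ be uniform on the points $b(w_l)$. Apply the representation to $f=(P-P_{G_0})/P_{b(w^0)}$. All pattern probabilities and normalizing constants lie between $e^{-Cm}$ and $e^{Cm}$, so (5) gives

$$P-P_{G_0}=\sum_l\pi_lP_{b(w_l)},\qquad\sum_l|\pi_l|\le e^{CmK}\|P-P_{G_0}\|_1.$$

Summing over $y$ shows that $\sum_l\pi_l=0$. Because $mK=k^{m/r}e^{O(\sqrt m)}$, the hypothesis on $P$ gives $|\pi_l|\le(K+1)^{-r}$. The masses $(K+1)^{-r}+\pi_l$ define $G$. ∎

For the next three lemmas, fix $\epsilon\in(0,1/2]$ and put

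$$\Delta=k^{-(1-\epsilon/2)m/r},\qquad K=\lceil k^{(1-\epsilon)m/r}\rceil,$$

so that $K\Delta\log(1/\Delta)\le e^{-cm}$.

**Lemma 2.** *With probability at least $1-e^{-cm}$, the following holds for every $\theta\in\Theta$, after subtracting from $S$ and $V$ constant vectors of length at most $Cm$. There is a set $E\subset[0,2]^r$ with $|E|\ge e^{-C\sqrt m}$, and for each $s\in E$ there are a set $\mathcal Y_s$ of patterns and a member $y_s$, such that:*

*(i) $|S(y)-s|_\infty\le\Delta$ and $|V(y)|\le C$ for $y\in\mathcal Y_s$;*

*(ii) the convex hull of $V(\mathcal Y_s)$ contains the closed ball of a fixed radius $c_1>0$ about $V(y_s)$.*

*Proof.* Set aside $2d+1$ blocks of $m_2=\lfloor\epsilon m/(4d+2)\rfloor$ indices each. The remaining $m_1\ge(1-\epsilon/2)m$ indices form the main block, to which we apply Lemma 1. Write $(\bar u_j,\bar t_j)=X_j(1)-X_j(0)$.

*Step 1: two properties of the design.* Choose a basis $t^1,\ldots,t^d$ in the support of $\bar t_j$, put $t^{d+l}=t^l$, and fix a small $\sigma>0$. With probability at least $1-e^{-cm}$, block $2d+1$ contains distinct indices $j_1,\ldots,j_{2d}$ with $|\bar t_{j_l}-t^l|_\infty\le\sigma$. Put $s_l=\bar u_{j_l}+A^T\bar t_{j_l}$. These vectors are bounded, so we can fix a constant $\xi_0>0$ with $\xi_0|s_l|\le1$.

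Let $\Xi=e^{C_1m}$, where $C_1$ is any fixed constant. With probability at least $1-e^{-cm}$, each of the first $2d$ blocks satisfies

$$\prod_{j\in\text{block}}|\cos\{(\xi^T\bar u_j+\zeta^T\bar t_j)/2\}|\le e^{-cm}\quad\text{for all }\xi_0\le|\xi|\le\Xi,\ |\zeta|\le C\Xi.\tag{A.1}$$

To see this, fix $(\xi,\zeta)$. Given $t_j$, the variable $\xi^T\bar u_j/|\xi|$ has a bounded density on a bounded interval. So $\xi^T\bar u_j+\zeta^T\bar t_j$ falls within $2\eta$ of $2\pi\mathbb Z$ with probability at most $C\eta$. The probability that this happens for at least half of the block is at most $2^{m_2}(C\eta)^{m_2/2}$. For a small constant $\eta$, we may sum this bound over a $c\eta$-net of the frequencies, which has at most $(C\Xi/\eta)^p$ points. Outside the resulting event, at every frequency half of the factors are at most $\cos(\eta/2)$. This proves (A.1).

*Step 2: an induction.* Fix $\theta$. For $l=0,\ldots,2d$ we construct a set $E_l\subset\mathbb R^r$, a unit cube $\mathcal C_l\subset\mathbb R^d$ and, if $l\ge1$, a vector $v_l$ with $|v_l-t^l|_\infty\le2\sigma$. They have the following properties.

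- The set $E_l$ lies in a cube of side 2, is a union of at most $k^{2^lm}$ axis-parallel boxes, and has $|E_l|\ge e^{-C\sqrt m}$.
- For each $s\in E_l$ there is $V_s\in\mathcal C_l$ such that, for every $I\subset\{1,\ldots,l\}$, some pattern on the indices used so far has $|S-s|_\infty\le\Delta$ and $V=V_s+\sum_{a\in I}v_a$.

At least $k^{m_1}/(Cm)^p$ patterns on the main block have $(S,V)$ in one unit cube. Let $E_0$ be the union of the cubes of side $k^{-m_1/r}$ centered at their values of $S$. By Lemma 1 no point is covered more than $e^{C\sqrt m}$ times, so $E_0$ has the required properties.

Given $E=E_{l-1}$, let $f(x)=|E\cap(E+x)|$ and $\phi(v)=\prod_{a=1}^d(1-|v^{(a)}|/\sigma)_+$, where $v^{(a)}$ are the coordinates of $v$. The function $\phi$ is the characteristic function of a law $\Phi$ with $\Phi(|\zeta|>\Xi)\le C/\Xi$. Let $y$ and $y'$ be independent uniform $\{0,1\}$-valued patterns on block $l$, with sums $(S,V)$ and $(S',V')$. Fourier inversion gives

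$$\mathbb E\{f(S-S'+s_l)\phi(V-V')\}=(2\pi)^{-r}\int|\widehat{1_E}(\xi)|^2\chi(\xi)\cos(\xi^Ts_l)\,d\xi,\tag{A.2}$$

where

$$\chi(\xi)=\mathbb E[\cos\{\xi^T(S-S')\}\phi(V-V')]=\int|\mathbb E\,e^{i\xi^TS+i\zeta^TV}|^2\,d\Phi(\zeta)\in[0,1].$$

We divide the integral in (A.2) into three ranges.

For $|\xi|\le\xi_0$ the integrand is nonnegative. The vectors $V$ and $V'$ fall in the same cell of a grid of mesh $\sigma/2$ with probability at least $(Cm)^{-d}$. Hence for $|\xi|\le c/m$ we have $\chi(\xi)\ge m^{-C}$, and also $|\widehat{1_E}(\xi)|\ge|E|/2$. This range contributes at least $m^{-C}|E|^2$.

For $\xi_0<|\xi|\le\Xi$, apply (A.1) at the frequency $(\xi,A\xi+\zeta)$. It gives $\chi(\xi)\le e^{-cm}$, and by Plancherel's identity this range contributes $O(e^{-cm})$.

For $|\xi|>\Xi$, the average of $1-\cos(\xi^Tx)$ over $|x|\le1/\Xi$ is at least $c$. Therefore

$$\int_{|\xi|>\Xi}|\widehat{1_E}|^2\le C\sup_{|x|\le1/\Xi}\|1_E-1_{E+x}\|_2^2\le Ck^{4^dm}/\Xi\le e^{-m}$$

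for a suitable choice of $C_1$.

Thus (A.2) is at least $e^{-C\sqrt m}$, and some pair $y,y'$ has $|V-V'|_\infty\le\sigma$ and $f(S-S'+s_l)\ge e^{-C\sqrt m}$. Extend $y$ by the response 1 at $j_l$ and $y'$ by the response 0, and call the results $\omega^1$ and $\omega^0$. The induction is completed by

$$E_l=\{E+S(\omega^0)\}\cap\{E+S(\omega^1)\},\quad v_l=V(\omega^1)-V(\omega^0),\quad\mathcal C_l=\mathcal C_{l-1}+V(\omega^0).$$

*Step 3: conclusion.* Set all unused responses to 0, take $E=E_{2d}$, and translate $S$ and $V$. Let $\mathcal Y_s$ contain one pattern for each $I$, and let $y_s$ correspond to $I=\{1,\ldots,d\}$. The differences $V(y)-V(y_s)$ include $-v_l$ and $v_{d+l}$ for $l\le d$. These are within $2\sigma$ of $-t^l$ and $t^l$ in each coordinate. If $\sigma$ is small, every unit vector has inner product at least a constant $c_1$ with one of them, which proves (ii). ∎

**Lemma 3.** *Let $Q$ be a vector of real polynomials of degree at most $K$ on $\mathbb R^r$, and let $0<\eta<1$. For all $s\in[0,2]^r$ outside a set of measure at most $C\eta^{-2}K\Delta\log(1/\Delta)$,*

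$$|Q(s')-Q(s)|\le\eta|Q(s)|\quad\text{whenever }|s'-s|_\infty\le\Delta.$$

*Proof.* First let $f$ be a nonzero vector of real polynomials of degree at most $K$ in one variable. On the real line, $|f|^2=|H|^2$ for a scalar polynomial $H$ of the same degree as $f$ whose zeros $z_a$ lie in the closed lower half-plane. The maximum principle, applied to $f/H$, gives $|f|\le|H|$ in the upper half-plane. Also $|f(\bar z)|=|f(z)|$. Hence, for almost every real $x$,

$$\sup_{|z-x|\le2\Delta}\log\frac{|f(z)|}{|f(x)|}\le\sum_a\log\Big(1+\frac{2\Delta}{|x-z_a|}\Big).\tag{A.3}$$

The integral of the right side over $[0,2]$ is at most $CK\Delta\log(1/\Delta)$.

We may assume $Q\not\equiv0$. Let $F_l(s)$ be the average of $|Q|^2$ when each of the first $l$ arguments runs over the complex circle of radius $2\Delta$ about its value in $s$. By Parseval's identity, $F_l$ is a sum of squares of real polynomials of degree at most $K$. Moreover $F_{l+1}$ is the average of the sum of their squared moduli over the circle in the next argument. Applying (A.3) to one coordinate at a time yields

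$$\int_{[0,2]^r}\log(F_r/F_0)\le CK\Delta\log(1/\Delta).$$

If $Q_\nu(s)$ are the Taylor coefficients of $Q$ at $s$, then $F_0=|Q|^2$ and $F_r-F_0=\sum_{\nu\ne0}(2\Delta)^{2|\nu|}|Q_\nu|^2\ge0$. By Markov's inequality, $F_r-F_0\le(3/4)^r\eta^2F_0$ outside a set of the stated measure. The Cauchy–Schwarz inequality finishes the proof, since $\sum_\nu4^{-|\nu|}=(4/3)^r$. ∎

**Lemma 4.** *Assume the conclusion of Lemma 2, and put $\mathcal Y_*=\bigcup_{s\in E}\mathcal Y_s$. Let $F(y)$ be either the constant 1 or the vector $(1,V(y)^T)^T$. For each $s\in E$, let $\Lambda_s$ be weights on $\mathcal Y_s$ with $\|\Lambda_s\|_1\le2$ and $\Lambda_s(F)=0$. For fixed $\eta\in(0,1)$ and large $m$, there are weights $\psi$ on $\mathcal Y_*$, within $\ell_1$ distance $\eta$ of a convex combination of the $\Lambda_s$, such that $\psi\{Q(S)^TF\}=0$ for every polynomial vector $Q$ of degree at most $K$.*

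*Proof.* Let $\mathcal Q$ be the linear space of functions $Q(S)^TF$ on $\mathcal Y_*$. Let $\mathcal K$ be the sum of the closed convex hull of the $\Lambda_s$ and the $\ell_1$ ball of radius $\eta/2$. Suppose that this compact convex set misses $\mathcal Q^\perp$. By separation, some $q=Q(S)^TF\in\mathcal Q$ has $\psi(q)>0$ for all $\psi\in\mathcal K$. It follows that

$$\Lambda_s(q)>(\eta/2)\max_{\mathcal Y_*}|q|\quad\text{for every }s\in E.\tag{A.4}$$

Apply Lemma 3 with a small constant tolerance $\eta'$. Its exceptional set has measure $O(e^{-cm})$, which is less than $|E|$. So for some $s\in E$,

$$q(y)=Q(s)^TF(y)+O\{\eta'|Q(s)|\},\qquad y\in\mathcal Y_s.$$

Since $\Lambda_s(F)=0$, we get $|\Lambda_s(q)|\le C\eta'|Q(s)|$. On the other hand, Lemma 2 gives $\max_{\mathcal Y_s}|Q(s)^TF|\ge c|Q(s)|$, and hence $\max|q|\ge(c-C\eta')|Q(s)|$. These bounds contradict (A.4) when $\eta'$ is small enough. ∎

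**Proof of Theorem 2.** Work on the event of Lemma 2, with the translated $S$ and $V$. They are bounded on $\mathcal Y_*$, and $w$ and $g$ are bounded too. Let $e_1,\ldots,e_d$ be the coordinate vectors of $\mathbb R^d$. By Lemma 2(ii), there are probability weights $\pi_s^{\pm l}$ on $\mathcal Y_s$ under which $V$ has mean $V(y_s)\pm c_1e_l$. Write $1_{y_s}$ for the unit mass at $y_s$.

For (a), take

$$\Lambda_s=\frac1{2d}\sum_{l=1}^d(\pi_s^{+l}+\pi_s^{-l})-1_{y_s},$$

which annihilates $1$ and $V$. By Jensen's inequality,

$$\Lambda_s(e^{g^TV})\ge e^{g^TV(y_s)}\,\frac1d\sum_l\{\cosh(c_1g_l)-1\}\ge c|g|^2.$$

The function $\varphi=e^{w^TS}(e^{g^TV}-1-g^TV)$ is $O(|g|^2)$ on $\mathcal Y_*$, and

$$\Lambda_s(\varphi)=e^{w^Ts}\Lambda_s(e^{g^TV})+O(\Delta|g|^2)\ge c|g|^2.$$

Apply Lemma 4 with $F=(1,V^T)^T$ and a small $\eta$. The resulting $\psi$ does not depend on $b$, and it satisfies $\|\psi\|_1\le3$ and $c|g|^2\le\psi(\varphi)\le C|g|^2$. Expanding $e^{w^TS}$ to degree $K$ gives

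$$|\psi\{e^{w^TS}(1+g^TV)\}|\le C^{K+1}/(K+1)!\le\tau_m.$$

Therefore

$$c|g|^2-\tau_m\le\psi(e^{w^TS+g^TV})\le C|g|^2+\tau_m.\tag{A.5}$$

Define $U_\theta(y)=e^{-C_2m}\psi(y)/\{h(y)e^{\gamma^TV(y)}\}$ on $\mathcal Y_*$, and $U_\theta=0$ elsewhere. By (5), $E_bU_\theta=a(b)\,\psi(e^{w^TS+g^TV})$. The positive factor $a(b)$ collects $e^{-C_2m}$, $1/Z(b)$ and the effect of the translations. For large $C_2$ we have $|U_\theta|\le1$ and $e^{-Cm}\le a(b)\le e^{-m}$. Now (A.5) proves (a).

For (b), fix $l$ and apply Lemma 4 with $F=1$ to $\Lambda_s=\pi_s^{+l}-1_{y_s}$. Here

$$\Lambda_s\{e^{w^TS}(e^{g^TV}-1)\}=c_1e^{w^Ts}g_l+O(\Delta|g|+|g|^2).$$

The resulting weights $\psi_l$ have $|\psi_l(e^{w^TS})|\le\tau_m$, so

$$\psi_l(e^{w^TS+g^TV})=a_l(w)g_l+O\{(\eta+\Delta)|g|+|g|^2+\tau_m\},\qquad c\le a_l(w)\le C.$$

Take $\eta$ and $c_0$ small, and form the $l$th coordinate of $W_\theta$ from $\psi_l$ as $U_\theta$ was formed from $\psi$. All coordinates share the factor $a(b)$, and (b) follows. ∎

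**Proof of Theorem 3.** It suffices to consider rational $\epsilon\le1/2$. We apply Theorems 1 and 2 with $\epsilon/2$ in place of $\epsilon$. By the Borel–Cantelli lemma, the conclusion of Theorem 2 holds almost surely for all long initial segments of the design.

*Lower bound.* Let $G_\rho$ be the law of $b+\rho\varsigma e$, where $b\sim G_0$, $\varsigma$ is an independent fair sign, and $e$ is the last coordinate vector of $\mathbb R^p$. For small $\rho$ it is supported on $\mathcal B$. Draw the $b_i$ independently from $G_\rho$.

Then $\rho(b_1,\ldots,b_n)^2$ is at least $\rho^2$ times the mean squared residual from regressing $\varsigma_i$ on $(1,w_i)$. The fitted sum of squares has expectation at most $r+1$. Hence $\rho(b_1,\ldots,b_n)\ge\rho/2$ with probability at least $1-C/n$. It follows that $\rho^*_{n,m}\ge\rho/2$ whenever the law of the data is within total variation distance less than $1-2\alpha-C/n$ of a mixture of null laws. We make two choices of $\rho$.

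First, $\|P_{G_\rho}-P_{G_0}\|_1\le Cm\rho$. For $\rho=(Cm)^{-1}\exp\{-k^{(1+\epsilon/2)m/r}\}$, Theorem 1 shows that the law of the data is exactly a mixture of null laws.

Second, let $\ell_x=P_{b+xe}/P_b$, and let $V_d$ be the last coordinate of $V$. Then

$$\partial_x^2\ell_x=\ell_x\{(V_d-E_{b+xe}V_d)^2-\operatorname{var}_{b+xe}V_d\}.$$

If $mx^2\le1$, then $\ell_x^2\le C\ell_{2x}$, and the means of $V_d$ under $b+xe$ and $b+2xe$ differ by $O(\sqrt m)$. As $V_d$ is a sum of $m$ bounded independent variables, this second derivative has $L_2(P_b)$ norm at most $Cm$. The $\chi^2$ divergence of $(P_{b+\rho e}+P_{b-\rho e})/2$ from $P_b$ is thus at most $Cm^2\rho^4$. By convexity, the Kullback–Leibler divergence of $P_{G_\rho}^{\otimes n}$ from $P_{G_0}^{\otimes n}$ is at most $Cnm^2\rho^4$. Pinsker's inequality now allows $\rho=cm^{-1/2}n^{-1/4}$.

The two choices together give the left side of (3).

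*Upper bound for $m\le(\log N)^{C_*}$.* The constant $C_*$ is chosen below. Use the test of Section 2. Note that $\Theta_N$ has at most $N^C$ points, that $e^{Cm'}$ is at most a power of $\log N$, and that $\tau_{m_*}\le\exp(-\log^2N)$.

Under the null hypothesis, some $\theta\in\Theta_N$ has $|g_\theta(b_i)|\le CN^{-10}$ for all $i$. By Theorem 2(a) and Hoeffding's inequality, it is discarded with probability at most $\alpha$.

If $\rho(b_1,\ldots,b_n)\ge\rho$, then with probability at least $1-\alpha$,

$$\sum_iU_\theta(y_i)\ge ne^{-Cm'}\rho^2-n\tau_{m'}-C(n\log N)^{1/2}\quad\text{for all }\theta\in\Theta_N.$$

The test therefore rejects once $\rho^2\ge Ce^{Cm'}\{\tau_{m'}+(n^{-1}\log N)^{1/2}\}$. This gives the right side of (3), because $m^{1/2}$ is at most a power of $\log N$.

*Upper bound for $m>(\log N)^{C_*}$.* Divide the indices into blocks of length $m_*$, and keep the $J$ blocks for which the conclusion of Theorem 2 holds. The probability that $J<m/(4m_*)$ is at most $\exp(-cm/m_*)\le N^{-3}$, which is summable over $n$ and $m$. We may therefore assume $J\ge m/(4m_*)$.

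Let $\kappa=e^{-Cm_*}$ be the factor in Theorem 2, and choose $C_*$ so that $J\kappa^2\ge\log^3N$. Write $U_{il}$ and $W_{il}$ for the statistics of unit $i$ in block $l$. Discard $\theta\in\Theta_N$ if

$$\max_i\sum_lU_{il}>J^{1/2}\log N\qquad\text{or}\qquad R=\sum_i\sum_{l\ne l'}W_{il}^TW_{il'}>Jn^{1/2}\log^2N,$$

and reject if every $\theta$ is discarded.

Put $\mu_{il}=EW_{il}$, $\mu_i=\sum_l\mu_{il}$ and $\xi_{il}=W_{il}-\mu_{il}$. Then

$$R=\sum_i\Big(|\mu_i|^2-\sum_l|\mu_{il}|^2\Big)+2\sum_{i,l}\xi_{il}^T(\mu_i-\mu_{il})+\sum_i\Big(\Big|\sum_l\xi_{il}\Big|^2-\sum_l|\xi_{il}|^2\Big).\tag{A.6}$$

For fixed $\theta$, let $g_i=g_\theta(b_i)$ and $\Gamma=\sum_i|g_i|^2$. The following hold outside an event of probability at most $\exp(-c\log^2N)$.

- By Hoeffding's inequality, every $\sum_lU_{il}$ is within $\frac12J^{1/2}\log N$ of its mean.
- The last term of (A.6) is a sum of $n$ independent centered variables with subexponential norm $O(J)$. By Bernstein's inequality, its absolute value is at most $\frac12Jn^{1/2}\log^2N$.
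- If all $|g_i|\le c_0$, Theorem 2(b) and Hoeffding's inequality bound the absolute value of the middle term by $C(J^{3/2}\Gamma^{1/2}+1)\log N$.

By a union bound, these statements hold for all $\theta\in\Theta_N$ with probability tending to one. When all $|g_i|\le c_0$, Theorem 2(b) also gives $|\mu_i|\ge J(\kappa|g_i|-\tau_{m_*})$ and $|\mu_{il}|\le|g_i|+\tau_{m_*}$. The first term of (A.6) then lies between $J^2\kappa^2\Gamma/4-1$ and $2J^2\Gamma+1$.

Under the null hypothesis, the nearest net point has $\Gamma\le CN^{-19}$ and is not discarded.

Under the alternative, fix $\theta\in\Theta_N$. If some $|g_i|>c_0$, then $\sum_lU_{il}$ has mean at least $J\kappa c_0^2-1$, and the first rule discards $\theta$. Otherwise the second rule discards it provided that $\Gamma\ge\kappa^{-4}J^{-1}n^{1/2}\log^3N$. Since $\Gamma\ge n\rho^2$, this holds when $\rho\ge(\log N)^Cm^{-1/2}n^{-1/4}$. The proof of (3) is complete.

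*Parts (a) and (b).* In (a), $k^{m/r}\le(\log n)^{1-\eta}$, so the exponential terms dominate both sides of (3) for every small $\epsilon$. In (b), choose $\epsilon$ with $(1-\epsilon)(1+\eta)>1$. The exponential term on the right of (3) is then smaller than every negative power of $N$. ∎

**Proof of the Corollary.** Suppose that $P_G=P_{G'}$ with $G'$ supported on $L_\theta\cap\mathcal B$. Integrating Theorem 2(a) against both distributions gives $e^{-Cm}\int|g_\theta|^2dG\le2\tau_m$. Hence $\rho_m^2\le2e^{Cm}\tau_m$.

Conversely, the distribution $G_\rho$ in the preceding proof has $\int|g_\theta|^2dG_\rho\ge\rho^2$ for every $\theta$. By Theorem 1 it is imitated exactly when $\rho=(Cm)^{-1}\exp\{-k^{(1+\epsilon)m/r}\}$. Letting $\epsilon\downarrow0$ gives the asymptotic statement. Positivity for all $m$ follows because $\rho_m$ is nonincreasing in $m$. ∎
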